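# Characterizing Frame-Free Strategyproof UAV Placement with Adjustable Altitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that learns its users' locations from their reports can use its altitude to discourage lying. We ask what all such mechanisms look like, for one UAV and deterministic mechanisms. We first show that a continuous strategyproof mechanism for users in the plane is determined by the profiles with at most three distinct locations. We then characterize the strategyproof mechanisms that do not depend on the coordinate frame: they are exactly the averages of generalized medians over all directions. The characterization holds in every dimension $d$, and it gives lower bounds for all deterministic strategyproof mechanisms. For the distance to the farthest user, the best approximation ratio valid for every number of users is $\min\{\sqrt{d+1},2\}$, which is $\sqrt3$ in the plane. For the total transmit power with path-loss exponent $\alpha$, the best ratio is $2^{\alpha/2}$ when $2\le\alpha\le5$. It is strictly larger than $2^{\alpha/2}$ when $\alpha\ge5.1$ and $d\ge2$.

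## 1 Introduction

A UAV serving as a base station should hover close to its users, whose locations are often private. Xu, Duan and Li [1] modeled this as a placement game in which a user's transmit power grows as the $\alpha$-th power of his distance to the UAV, with $\alpha\in[2,6]$. They fixed the altitude in advance and showed that the coordinate-wise weighted median is strategyproof with approximation ratio at most $2^{(3\alpha-4)/2}$.

A UAV can also choose how high to fly. Suppose that two users stand at $0$ and $2$ on a line, and that the UAV hovers above the midpoint of the reports at a height of half their distance. The second user's squared distance is then $2$. Reporting $4$ brings the UAV directly above him, but raises his squared distance to $4$. Altitude acts as a price, with the restriction that every user pays the same price.

Several mechanisms of this kind were found recently [2], [3], each by its own construction. We ask for the whole design space: *which placements can a common price make truthful?* Our main contributions are as follows.

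- *Reduction to three locations:* Two continuous strategyproof mechanisms in the plane are equal if they agree on the profiles with at most three distinct locations. Three cannot be replaced by two. In dimension $d$, $d+1$ locations suffice.

- *Characterization:* We find all strategyproof mechanisms on $\mathbb R^d$ that commute with isometries. They are parametrized by a base altitude and one number for each coalition of users. We assume no continuity, anonymity or scale invariance.

- *Optimal service radius:* The best deterministic ratio valid for every number of users is $\min\{\sqrt{d+1},2\}$. Hence the $\sqrt3$-approximations of [2], [3] are optimal in the plane, and extra output dimensions give no asymptotic gain when $d\ge3$.

- *Optimal social cost:* For the objective of [1], the best deterministic ratio is $2^{\alpha/2}$ for $2\le\alpha\le5$. This formula fails for every $\alpha\ge5.1$ when $d\ge2$. At $\alpha=4$ the ratio is $4$, against $16$ in [1] and the tight ratio $8$ of the planar median [4], [5].

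Section 2 gives the model. Section 3 proves the two structure theorems. Sections 4 and 5 apply them to the service radius and the social cost.

### 1.1 Related work

Approximate mechanism design without money was initiated in [6]. Without altitude, Moulin [7] characterized strategyproof rules on a line, and Kim and Roush [8] characterized the continuous anonymous ones in the plane. Jia [9] gives recent structural results in higher dimensions. In our normalization, the planar coordinate-wise median has ratio exactly $2^{\alpha-1}$ [4], [5]. It is optimal among deterministic anonymous mechanisms that stay on the ground [10].

The closest works are by Gomes, Klumper, Schäfer and Schlöter [2] and by Nguyen, Perotin and Simon [3]. Both minimize the maximum distance with one extra output dimension, and both obtain the tight ratio $\sqrt2$ for users on a line. The first gives a $\sqrt{d+1}$-approximation. The second gives a $\sqrt3$-approximation in the plane and introduces the unweighted form of our Mechanism 3. We know of no earlier characterization or matching lower bound for $d\ge2$.

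Our mechanisms are built from familiar parts. Lotteries over generalized medians on a line appear in [11], and random rotations of the median in [4], [10], [12]. Averaging over directions also defines the projection median [13] and the Steiner point [14]. The new statement is that nothing else is possible.

Our Lemma 2 is a nonsmooth relative of the separability of smooth strategyproof lotteries in [15]. The proof of Lemma 4 borrows the cocycle view of dissections [16] and the averaging argument of bounded cohomology [17], and is self-contained.

## 2 System Model and Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of users. User $i$ has a public weight $w_i>0$ and a private location $x_i\in\Omega$, where $\Omega\subseteq\mathbb R^d$ is convex with nonempty interior. In [1], $d=2$ and $\Omega$ is a rectangle.

A mechanism $f$ maps each profile $\mathbf x\in\Omega^n$ to a ground point $y(\mathbf x)\in\mathbb R^d$ and an altitude $z(\mathbf x)\ge0$. We identify this outcome with its squared distance function
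$$D_{\mathbf x}(p)=|p-y(\mathbf x)|^2+z(\mathbf x)^2 .$$
The difference of two such functions is affine in $p$. User $i$ has cost $w_iD_{\mathbf x}(x_i)^{\alpha/2}$, where $\alpha\ge2$.

The *social cost* is the sum of these costs. The *service radius* is $\max_iD_{\mathbf x}(x_i)^{1/2}$. A mechanism has approximation ratio $\gamma$ for an objective if its value is always at most $\gamma$ times the optimum. The optimum has altitude $0$, which is also the case used for the ratios in [1].

**Definition 1.** A mechanism is *strategyproof* if $D_{\mathbf x}(x_i)\le D_{(x_i',\mathbf x_{-i})}(x_i)$ for all $\mathbf x$, $i$ and $x_i'$.

**Definition 2.** A mechanism on $\Omega=\mathbb R^d$ is *frame-free* if $y(R\mathbf x)=Ry(\mathbf x)$ and $z(R\mathbf x)=z(\mathbf x)$ for every isometry $R$, including reflections.

Three operations preserve strategyproofness. We may fix some reports. We may *merge* a group into one user, since its members can change their reports one at a time. We may also *restrict* the users to an affine subspace, absorbing the normal component of $y$ into the altitude. For the same reason, several extra output dimensions are no more useful than one.

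The following envelope formula is standard [18].

**Lemma 1.** *Fix all reports but one in a strategyproof mechanism, and write $D_a$ and $y(a)$ for the outcome when that report is $a$. Then $\langle y(b)-y(a),b-a\rangle\ge0$, and*
$$D_a(b)-D_b(b)=2\int_0^1\big\langle y(a+t(b-a))-y(a),\,b-a\big\rangle\,dt. \tag{1}$$

*Proof.* By strategyproofness, $U(p)=\frac12(|p|^2-D_p(p))$ is the maximum over $a$ of the affine functions $\frac12(|p|^2-D_a(p))$. So $U$ is convex, with subgradient $y(a)$ at $a$. This gives the inequality. Both sides of (1) equal $2[U(b)-U(a)-\langle y(a),b-a\rangle]$. ∎

In particular, the outcome at $a$ and the ground points along $[a,b]$ determine the altitude at $b$.

## 3 Strategyproof Mechanisms with Adjustable Altitude

### 3.1 Reduction to three locations

In the plane, the next lemma concerns three users moving along three open segments that no single line meets.

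**Lemma 2.** *Let $f$ be continuous and strategyproof. Let users $i=1,\dots,d+1$ move along segments $[a_i,b_i]$, with the other reports fixed. Suppose that any $d+1$ points, one from each open segment, are affinely independent. Then*
$$\sum_{S\subseteq\{1,\dots,d+1\}}(-1)^{|S|}D_{\mathbf x^S}=0,$$
*where in $\mathbf x^S$ user $i\le d+1$ reports $a_i$ if $i\in S$ and $b_i$ otherwise.*

*Proof.* Write $x_i(t_i)=a_i+t_i(b_i-a_i)$, and let $\ell$ be the largest segment length. For a box $Q\subseteq[0,1]^{d+1}$, let $\Delta_Q$ be the alternating sum of $D$ over its corners. This is an affine function. Give affine functions the norm $\|A\|=|\nabla A|+|A(0)|$.

Fix a compact box $B\subset(0,1)^{d+1}$. By affine independence and compactness, there is a constant $C$ such that
$$\|A\|\le C\max_i|A(x_i(t_i))|$$
for every affine $A$ and every $t\in B$. Let $\mu<\infty$ be the supremum of $\|\Delta_Q\|$ over the boxes $Q\subseteq B$ with sides at most $\varepsilon$.

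Take such a box, with upper corner $t$. Apply (1) to user $i$, and sum with signs over the endpoints of the other $d$ coordinates. This expresses $\Delta_Q(x_i(t_i))$ as an average of terms $\langle\nabla\Delta_{Q'},e\rangle$, where $Q'\subseteq Q$ and $|e|\le\ell\varepsilon$. Thus $|\Delta_Q(x_i(t_i))|\le\ell\varepsilon\mu$ for every $i$, and so $\mu\le C\ell\varepsilon\mu$.

For small $\varepsilon$ this forces $\mu=0$. Cutting $B$ into small boxes gives $\Delta_B=0$. By continuity, we may let $B$ increase to $[0,1]^{d+1}$. ∎

Suppose that continuous strategyproof mechanisms $f,g$ for at least $d+1$ users agree whenever two reports coincide. Put $\omega=D^f-D^g$. Then
$$\omega_{\mathbf x}=\sum_{i=1}^{d+1}\omega_{(p,\mathbf x_{-i})}\qquad\text{for all }p\in\operatorname{conv}(x_1,\dots,x_{d+1}). \tag{2}$$
If $p$ is interior to a nondegenerate simplex, this is Lemma 2 for the segments $[p,x_i]$, because every term with two users at $p$ vanishes. The other cases follow by continuity.

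**Theorem 1.** *Two continuous strategyproof mechanisms are equal if they agree on all profiles with at most $d+1$ distinct locations. For $d=2$, three cannot be replaced by two.*

*Proof.* We use induction on $n$, the case $n\le d+1$ being trivial. Let $n\ge d+2$. By merging two users and applying the induction hypothesis, $\omega$ vanishes whenever two reports coincide. So (2) holds for any $d+1$ users. Taking $p$ to be another user's report shows that $\omega$ vanishes whenever one user lies in the convex hull of $d+1$ others.

Now take any profile. By Radon's theorem, the first $d+2$ users split into two classes whose convex hulls share a point $p$. One class omits user $d+2$, so (2) applies to $p$. In the profile $(p,\mathbf x_{-i})$, the class that omits $i$ has not moved, and user $i$ lies in its convex hull. Every term on the right of (2) is therefore zero.

The example for the last claim is in Appendix A. ∎

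### 3.2 Design and characterization of frame-free mechanisms

A *coalition weight* is a function $\phi:2^N\to[0,1]$ that is nondecreasing under inclusion and satisfies
$$\phi(\emptyset)=0,\qquad \phi(S)+\phi(N\setminus S)=1 .$$

**Mechanism 1.** Fix a coalition weight $\phi$ and a base altitude $z_0\ge0$. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $T$ be independent and uniform on $(0,1)$. Define the generalized median
$$\xi=\max_{S:\,\phi(S)\ge T}\ \min_{i\in S}\ \langle x_i,u\rangle .$$
Place the UAV at
$$y=d\,\mathbb E[\xi u],\qquad z^2=z_0^2+d\,\mathbb E[\xi^2]-|y|^2 .$$

The mechanism is deterministic. Since $d\,\mathbb E[uu^{\mathsf T}]=I$, we have
$$D_{\mathbf x}(p)=z_0^2+d\,\mathbb E\big[(\xi-\langle p,u\rangle)^2\big]. \tag{3}$$
Taking $p=y$ shows that $z^2\ge z_0^2$, so the altitude is well defined.

**Theorem 2.** *For every $d\ge1$, a mechanism on $\mathbb R^d$ is strategyproof and frame-free if and only if it is Mechanism 1 for some $\phi$ and $z_0$. These parameters are unique.*

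The proof uses two lemmas, which are proved in Appendices B and C.

**Lemma 3.** *A strategyproof mechanism on $\mathbb R^d$ that commutes with translations is continuous, and its ground point is $1$-Lipschitz in each report.*

**Lemma 4.** *Let $r\ge2$. Two frame-free strategyproof mechanisms for $r+1$ users in $\mathbb R^r$ are equal if they agree on all affinely dependent profiles.*

*Proof of Theorem 2.* We first check Mechanism 1. For fixed $u$, $T$ and $\mathbf x_{-i}$, the value $\xi$ is the point nearest to $\langle x_i,u\rangle$ in a fixed interval. By (3), the mechanism is strategyproof. Equation (3) also shows that it is frame-free.

Suppose that $S$ reports $a$ and everyone else reports $b$. If $\langle a-b,u\rangle>0$, then $\xi=\langle a,u\rangle$ with probability $\phi(S)$. If $\langle a-b,u\rangle<0$, this probability is $1-\phi(N\setminus S)=\phi(S)$. Therefore
$$D(p)=z_0^2+\phi(S)|p-a|^2+(1-\phi(S))|p-b|^2, \tag{4}$$
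which proves uniqueness.

Conversely, let $f$ be strategyproof and frame-free. It is continuous by Lemma 3. Reflecting in the affine hull of the reports shows that $y$ lies in that hull. In particular, at a unanimous profile the UAV is above the common report, at a constant altitude $z_0$.

*Two locations.* Let a nonempty proper subset $S$ report $a=b+te$, where $|e|=1$ and $t\ge0$, and let the others report $b$. Then $y(a,b)=b+\psi(t)e$, where $\psi$ does not depend on $b$ or $e$. For $p$ between $a$ and $b$, apply Lemma 2 on this line to the segments $[p,a]$ and $[p,b]$. It gives
$$y(a,b)+p=y(a,p)+y(p,b).$$
So $\psi$ is additive and continuous, and $\psi(t)=\phi(S)t$ for some number $\phi(S)$.

Set $\phi(\emptyset)=0$ and $\phi(N)=1$. Exchanging the roles of the two groups gives $\phi(N\setminus S)=1-\phi(S)$. Moving one user from $b$ to $a$ and using the inequality in Lemma 1 shows that $\phi$ is nondecreasing. Let $g$ be Mechanism 1 with these parameters. By (4) and (1), $f$ and $g$ agree on all profiles with at most two locations.

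*More locations.* Let $m\ge3$, and suppose that they agree on profiles with fewer than $m$ locations. Take a profile with $m$ locations, and merge the users at each location. Restrict both mechanisms to the affine hull of the profile, of dimension $r\le m-1$. Both ground points lie in this hull, so nothing is lost.

If $r\le m-2$, Theorem 1 shows that the restrictions are equal. This settles all affinely dependent profiles with $m$ locations. If $r=m-1$, Lemma 4 then applies. Hence $f=g$. ∎

Theorem 2 also describes randomized mechanisms when $\alpha=2$. The expected squared distance to a lottery with finite second moment has the form $|p-y|^2+z^2$. So a frame-free mechanism with such lotteries that is strategyproof in expectation gives all users the same expected costs as some instance of Mechanism 1.

### 3.3 Reduction of lower bounds to Mechanism 1

**Lemma 5.** *Suppose that a strategyproof mechanism for $n$ users on $\Omega$ has ratio $\gamma$, either for the service radius or for the social cost with equal weights. Then so does an instance of Mechanism 1 on $\mathbb R^d$ in which $z_0=0$ and $\phi(S)$ depends only on $|S|$.*

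*Proof.* Represent outcomes by $(y,q)$, where $q=|y|^2+z^2$. Each value $D(p)$ is affine in $(y,q)$. So strategyproofness is a family of linear inequalities. Since $\alpha\ge2$, the outcomes within a factor $\gamma$ of the optimum at a given profile form a compact convex subset of $\{q\ge|y|^2\}$. Both properties thus survive pointwise limits and averages in these coordinates.

Put the origin in the interior of $\Omega$. At each profile in $\mathbb R^d$, the rescaled mechanism $jf(\mathbf x/j)$ is defined for all large integers $j$. Its limit along a free ultrafilter is a strategyproof mechanism on $\mathbb R^d$ with ratio $\gamma$.

Next, average $D_{\mathbf x+b}(p+b)$ over $b$, using an invariant mean on the discrete abelian group $\mathbb R^d$. This needs no measurability. The result commutes with translations, so it is continuous by Lemma 3. Finally, average over the orthogonal group and over permutations of the users.

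Theorem 2 applies to the result. Uniqueness makes $\phi$ symmetric, and a finite ratio forces $z_0=0$. ∎

## 4 UAV Placement Game for the Service Radius

**Mechanism 2.** Use Mechanism 1 with $z_0=0$ and $\phi(S)=1/2$ for every nonempty proper subset $S$.

This places the UAV above the Steiner point of the users' convex hull.

**Theorem 3.** *For the service radius, a strategyproof mechanism attains the ratio $\min\{\sqrt{d+1},2\}$ for every $n$. For any smaller $\gamma$ and all sufficiently large $n$, no deterministic strategyproof mechanism attains $\gamma$.*

*Proof.* The upper bounds are known, and we check them for completeness. Placing the UAV at $x_1$ gives ratio $2$. For Mechanism 2, let the users lie in the unit ball, and put $h(u)=\max_j\langle x_j,u\rangle\le1$. Then
$$D_{\mathbf x}(x_i)=d\,\mathbb E\big[(h(u)-\langle x_i,u\rangle)^2\big]\le d\,\mathbb E\big[(1-\langle x_i,u\rangle)^2\big]\le d+1 .$$

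For the lower bound, take a mechanism as in Lemma 5. Here $\xi$ is the $K$-th largest projection, for a random rank $K$ that is independent of $u$ and of the profile. Put $\rho=\min\{K,n+1-K\}$.

Fix $\varepsilon\in(0,1)$ and a unit vector $e$. Choose a finite set $V=-V$ of unit vectors, containing $e$, such that
$$h_V(u)=\max_{v\in V}\langle v,u\rangle\ge1-\varepsilon$$
for all unit $u$. Let $m=|V|$, $J=\lceil1/\varepsilon\rceil$ and $n\ge m^J$. For some $t\in\{1,m,\dots,m^{J-1}\}$ we have $\Pr[t<\rho\le mt]\le\varepsilon$, because these $J$ events are disjoint.

Place $t$ users at each point of $V$, and all remaining users at $-e$. The optimal radius is $1$. We evaluate (3) at $e$, conditionally on $K$.

- If $\rho\le t$, then $\xi=\pm h_V(u)$, with the sign determined by $K$. Since $h_V$ is even, the conditional value is $1+d\,\mathbb E[h_V^2]\ge1+d(1-\varepsilon)^2$.
- If $\rho>mt$, then $\xi=-\langle e,u\rangle$, because fewer than $\rho$ users are away from $-e$. The conditional value is $4$.

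Thus $D_{\mathbf x}(e)\ge(1-\varepsilon)\min\{1+d(1-\varepsilon)^2,4\}$. Let $\varepsilon\to0$. ∎

## 5 UAV Placement Game for the Social Cost

### 5.1 Design and analysis of a strategyproof mechanism

Normalize the weights to sum to $1$, and write $s=\alpha/2$.

**Mechanism 3.** Place the UAV at $y=\sum_iw_ix_i$, with $z^2=\sum_iw_i|x_i-y|^2$.

This is the weighted version of the mechanism in [3]. It is strategyproof because $D_{\mathbf x}(p)=\sum_jw_j|p-x_j|^2$. It corresponds to $\phi(S)=\sum_{i\in S}w_i$. Define
$$\Gamma(\alpha)=\max_{0\le\lambda\le1}\big(\lambda^{s-1}+(1-\lambda)^{s-1}\big)\Big(\lambda^{\frac1{\alpha-1}}+(1-\lambda)^{\frac1{\alpha-1}}\Big)^{\alpha-1}. \tag{5}$$

**Theorem 4.** *For $2\le\alpha\le5$, Mechanism 3 has social-cost ratio $2^{\alpha/2}$ for all $n$, $d$ and weights. No deterministic strategyproof mechanism does better, even for two users of equal weight. For $5<\alpha\le6$, the worst-case ratio of Mechanism 3 over all instances is $\Gamma(\alpha)$.*

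The proof is in Appendix D. Numerically, $\Gamma(6)\approx9.19$.

We will use the following elementary formula, valid for $a,b>0$:
$$\min_t\big(a|t|^\alpha+b|1-t|^\alpha\big)=ab\Big(a^{\frac1{\alpha-1}}+b^{\frac1{\alpha-1}}\Big)^{1-\alpha}. \tag{6}$$

### 5.2 Lower bound for large path-loss exponents

The characterization shows that the range in Theorem 4 is nearly the largest possible, for any deterministic mechanism.

**Theorem 5.** *Let $d\ge2$ and $\alpha\ge5.1$. There is a constant $\gamma_\alpha>2^{\alpha/2}$ such that every deterministic strategyproof mechanism for three users of equal weight has social-cost ratio at least $\gamma_\alpha$. We may take $\gamma_6=8.32$.*

*Proof.* Restrict the users to a plane through an interior point of $\Omega$, and apply Lemma 5. One parameter remains, namely $\theta=\phi(\{i\})\in[0,1/2]$.

First place the users at the vertices of an equilateral triangle inscribed in the unit circle. Then $y=0$, and $z^2$ is affine in $\theta$. At $\theta=1/3$ it equals $1$. At $\theta=1/2$ it is the average of $2\cos^2$ over $[-\pi/3,\pi/3]$, which is $1+3\sqrt3/(4\pi)$. The ratio on this profile is therefore
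$$A(\theta)=\Big(2+(6\theta-2)\tfrac{3\sqrt3}{4\pi}\Big)^s .$$
It exceeds $2^s$ when $\theta>1/3$.

Next place two users together and the third at distance $1$. By (4) and (6), the ratio is
$$B(\theta)=\tfrac12\big(2\theta^s+(1-\theta)^s\big)\big(1+2^{1/(\alpha-1)}\big)^{\alpha-1}.$$
This decreases on $[0,1/3]$. With $G(s)=(2/3)^s+\frac12(4/3)^s$, we have
$$\frac{B(1/3)}{2^s}=\frac{G(s)}{\sqrt2}\cosh^{\alpha-1}\!\Big(\frac{\ln2}{2(\alpha-1)}\Big)\ge\frac{G(s)}{\sqrt2}\Big(1+\frac{(\ln2)^2}{8(\alpha-1)}\Big).$$

The function $G$ is convex, with $G(2)=4/3$, $G(2.55)>1.396$ and $G(2.7)>1.42$. So it increases for $s\ge2.55$. For $\alpha\ge5.4$, the right side exceeds $1.42/\sqrt2>1$. For $5.1\le\alpha\le5.4$, it exceeds $1.396\cdot1.0136/\sqrt2>1$.

Hence the continuous function $\max\{A,B\}$ exceeds $2^s$ throughout $[0,1/2]$. Its minimum serves as $\gamma_\alpha$. For $\alpha=6$, $A$ is increasing, $B$ decreases on $[0,0.344]$, and both exceed $8.32$ at $\theta=0.344$. ∎

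## 6 Conclusions

We determined all frame-free strategyproof mechanisms for one UAV with adjustable altitude. This reduced the lower bounds for arbitrary deterministic mechanisms to a choice of coalition weights. We obtained the optimal ratio for the service radius in every dimension as $n$ grows, and the optimal social-cost ratio for $2\le\alpha\le5$.

We have not determined the optimal social-cost ratio for $\alpha>5$. At $\alpha=6$ in the plane, it lies between $8.32$ and $\Gamma(6)\approx9.19$. It also remains to describe explicitly the continuous mechanisms that depend on the frame.

## References

[1] X. Xu, L. Duan, and M. Li, "Strategic learning approach for deploying UAV-provided wireless services," arXiv:1907.00301, 2019.

[2] R. Gomes, S. Klumper, G. Schäfer, and J. Schlöter, "Improved lower bounds and output augmentation for facility location mechanisms," arXiv:2607.20196, 2026.

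[3] K. T. Nguyen, L. Perotin, and B. Simon, "Strategic facility location in Euclidean spaces," arXiv:2609.05132, 2026.

[4] H. Chan, J. Lin, and C. Wang, "Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost," arXiv:2606.08621, 2026.

[5] J. Hastings, "Strategic facility location with $p$-norm social costs," arXiv:2606.12187, 2026.

[6] A. D. Procaccia and M. Tennenholtz, "Approximate mechanism design without money," *Proc. ACM EC*, 2009.

[7] H. Moulin, "On strategy-proofness and single peakedness," *Public Choice*, vol. 35, 1980.

[8] K. H. Kim and F. W. Roush, "Nonmanipulability in two dimensions," *Math. Social Sci.*, vol. 8, 1984.

[9] J. Jia, "Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality," arXiv:2609.19394, 2026.

[10] S. Goel and W. Hann-Caruthers, "Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions," *Soc. Choice Welf.*, 2023.

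[11] L. Ehlers, H. Peters, and T. Storcken, "Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences," *J. Econ. Theory*, vol. 105, 2002.

[12] Z. Barak, "Facility location mechanism design: Breaking the deterministic barrier," arXiv:2605.24750, 2026.

[13] S. Durocher and D. Kirkpatrick, "The projection median of a set of points," *Comput. Geom.*, vol. 42, 2009.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, 2014.

[15] S. Barberà, A. Bogomolnaia, and H. van der Stel, "Strategy-proof probabilistic rules for expected utility maximizers," *Math. Social Sci.*, vol. 35, 1998.

[16] J. L. Dupont, *Scissors Congruences, Group Homology and Characteristic Classes*, World Scientific, 2001.

[17] R. Frigerio, *Bounded Cohomology of Discrete Groups*, Amer. Math. Soc., 2017.

[18] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

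[19] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

## Appendix A: Two Locations Do Not Suffice in Theorem 1

Let $\Phi(v)=\sqrt{v_1^4+v_2^4}$ on $\mathbb R^2$. It is even and homogeneous of degree two, and its gradient is Lipschitz. Define
$$E_{a,b}(p)=\big\langle\nabla\Phi(a-b),\,p-\tfrac{a+b}2\big\rangle .$$
Then $E_{b,a}=-E_{a,b}$ and $E_{a,b}(a)=\Phi(a-b)$. For three users, set
$$D^\varepsilon_{\mathbf x}(p)=\tfrac13\sum_j|p-x_j|^2-2\varepsilon\big(E_{x_1,x_2}+E_{x_2,x_3}+E_{x_3,x_1}\big)(p).$$

At $\varepsilon=0$ the squared altitude is the variance $\sigma^2$ of the reports. The perturbation changes it by $O(\varepsilon\sigma^2)$, uniformly in $\mathbf x$. So this is a valid mechanism for small $\varepsilon$.

As a function of $x_i$, the quantity $U=\frac12(|x_i|^2-D^\varepsilon_{\mathbf x}(x_i))$ has gradient $y(\mathbf x)$. It equals $|x_i|^2/6$ plus a function with $O(\varepsilon)$-Lipschitz gradient, so it is convex for small $\varepsilon$. Since $U$ lies above its tangent planes, the mechanism is strategyproof.

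The perturbation vanishes when two reports coincide. It is not identically zero, since $\nabla\Phi(1,0)+\nabla\Phi(0,1)+\nabla\Phi(-1,-1)\ne0$. ∎

## Appendix B: Proof of Lemma 3

Use the notation of Lemma 1. Translate all users by $b-a$, one at a time, starting with the given user. Each change of $y$ has nonnegative inner product with $b-a$, and the changes sum to $b-a$. Hence $\langle y(b)-y(a),b-a\rangle\le|b-a|^2$ for all $a,b$. By (1),
$$0\le D_a(b)-D_b(b)\le|b-a|^2. \tag{7}$$

Put $v=y(b)-y(a)$ and $c=b-v$. By (7), $D_b(c)\le D_c(c)+|v|^2\le D_a(c)+|v|^2$. The affine function $D_b-D_a$ has gradient $-2v$, so
$$|v|^2\ge(D_b-D_a)(c)=(D_b-D_a)(b)+2|v|^2\ge2|v|^2-|b-a|^2 .$$
Thus $|v|\le|b-a|$. This bound and (7) are uniform in the other reports, so together they give joint continuity. ∎

## Appendix C: Proof of Lemma 4

Let $v=y^f-y^g$ be the difference of the ground points. It is Lipschitz by Lemma 3. It is invariant under translations, commutes with rotations, and vanishes on degenerate simplices. Taking gradients shows that it satisfies (2). By (1), it suffices to prove $v=0$.

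*Step 1: $v$ is invariant under even permutations.* Take a nondegenerate simplex $(a_1,\dots,a_{r+1})$. Apply Lemma 2 to the segments $[a_1,a_2]$, $[a_2,a_3]$, $[a_3,a_1]$, and $[a_1,a_j]$ for $j\ge4$. Its hypothesis holds because no line meets all three open sides of a triangle.

Only two corners have distinct reports, and their signs are opposite. So
$$v(a_1,a_2,a_3,a_4,\dots)=v(a_2,a_3,a_1,a_4,\dots).$$
The same holds for any three users, and 3-cycles generate the even permutations.

Fix an orientation. Let $\tau$ be the alternating function that equals $v$ on positively oriented simplices and $0$ on degenerate ones. It is Lipschitz, is invariant under translations, and commutes with rotations. Since the orientation is arbitrary, it suffices to show $\tau=0$.

*Step 2: $\tau$ is a cocycle.* For a function $F$ of $k$ points, define
$$\delta F(a_0,\dots,a_k)=\sum_{i=0}^k(-1)^iF(a_0,\dots,\widehat{a_i},\dots,a_k).$$
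Then $\delta\delta=0$. The function $\delta\tau$ is alternating. By (2), it vanishes whenever one of its $r+2$ arguments lies in the convex hull of the others.

For any $r+2$ points, choose a Radon point $p$ and expand $\delta\delta\tau(p,a_0,\dots,a_{r+1})=0$. The point $p$ lies in the convex hull of any $r+1$ of the $a_i$, so every term containing $p$ vanishes. The remaining term gives $\delta\tau=0$.

*Step 3: averaging gives a primitive.* Fix a free ultrafilter on the positive integers. For a bounded continuous function on an affine subspace $H$, let $\operatorname{Av}_H$ be the limit, along this ultrafilter, of its averages over concentric balls of radius $j$ in $H$. The limit does not depend on the center. It is therefore compatible with isometries between subspaces.

Let $F$ be a Lipschitz alternating function of $k\ge3$ points of $H$, with $\delta F=0$. Define
$$P_HF(a_1,\dots,a_{k-1})=\operatorname{Av}_{p\in H}F(p,a_1,\dots,a_{k-1}).$$
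The integrand is bounded by a constant times $|a_1-a_2|$, since it vanishes when $a_1=a_2$. The function $P_HF$ is again Lipschitz and alternating. Averaging the identity $\delta F(p,a_1,\dots,a_k)=0$ over $p$ gives $\delta P_HF=F$.

Put $\eta=P_{\mathbb R^r}\tau$. Then $\delta\eta=\tau$, and $\eta$ is invariant under translations and commutes with rotations. On every hyperplane we have $\delta\eta=0$, because $\tau$ vanishes there.

*Step 4: the case $r=2$.* Here $\eta(a,b)$ is continuous and additive along each line. Identify the plane with $\mathbb C$. The symmetries of $\eta$ give $\eta(a,b)=c(b-a)$ for some $c\in\mathbb C$. Hence $\tau=\delta\eta=0$.

*Step 5: the case $r\ge3$.* For each hyperplane $H$, put $\zeta_H=P_H(\eta|_H)$, so that $\eta=\delta\zeta_H$ on $H$. Let $E$ be a tuple of $r-1$ affinely independent points of $H$. Its affine hull $W$ has codimension two.

Every rotation $R$ about $W$ fixes $E$, so
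$$\zeta_{RH}(E)=\dot R\,\zeta_H(E),$$
where $\dot R$ is the linear part of $R$. The half-turn about $W$ maps $H$ to itself. It therefore fixes the vector $\zeta_H(E)$, which must be parallel to $W$. Then every rotation about $W$ fixes this vector.

These rotations act transitively on the hyperplanes through $W$. So $\zeta_H(E)=\zeta(E)$ does not depend on $H$. On every nondegenerate simplex, $\tau=\delta\eta=\delta\delta\zeta=0$. ∎

## Appendix D: Proof of Theorem 4

For the lower bound, take two users of equal weight at distance $2$. By Lemma 5 and (4), we may assume that both have squared distance $2$ to the UAV. At the optimum both have squared distance $1$. So the ratio is at least $2^s$.

For the upper bounds, let $X$ be a bounded random vector in a Euclidean space. Write $m=\mathbb EX$, $\sigma^2=\mathbb E|X-m|^2$ and $c(x)=|x-m|^2+\sigma^2$. We first show that
$$\mathbb E\,c(X)^s\le\Gamma\,\mathbb E|X|^{2s}\qquad\text{for }2\le s\le3,\text{ where }\Gamma=\Gamma(2s). \tag{8}$$
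Taking $X=x_i$ with probability $w_i$, and the origin at the optimum, turns (8) into the ratio bound.

By (6), the expression maximized in (5) is the ratio for two users with weights $\lambda$ and $1-\lambda$. So (8) holds, and is sharp, for laws with at most two atoms. Taking $\lambda=1/2$ gives $\Gamma\ge2^s$.

*Step 1: reduction to a line.* Choose a unit vector $e$ with $m=|m|e$. Let $Y=\pm|X|$, with the sign chosen randomly so that $\mathbb E[Y\mid X]=\langle X,e\rangle$. Then $\mathbb EY=|m|$, and
$$\mathbb E\big[Y^2-2|m|Y+\mathbb EY^2\,\big|\,X\big]=c(X).$$
By Jensen's inequality, replacing $X$ by $Y$ does not decrease the left side of (8). The right side is unchanged.

*Step 2: reduction to two atoms.* Suppose that (8) fails. After scaling, it fails for a law on $[-1,1]$. By weak compactness, some law $P$ on this interval maximizes the left side minus the right side. The maximum is positive, so $\sigma>0$.

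The first variation of $P$ toward a point mass shows that $P$ is supported on the minimizers over $[-1,1]$ of
$$\Psi(x)=\Gamma|x|^{2s}-c(x)^s-s\int c(x')^{s-1}(x-x')^2\,dP(x').$$
Put $\kappa=2s-1$, $b(x)=\kappa(x-m)^2+\sigma^2$ and $C=\int c^{s-1}dP$. Then
$$\frac{\Psi''(x)}{2s}=\kappa\Gamma|x|^{2s-2}-c(x)^{s-2}b(x)-C .$$

Let $H=(c^{s-2}b)^{1/(2s-2)}$. Since $c\le b\le\kappa c$ and $s\ge2$, we have $H\le\sqrt b$ and $|H'/H|\le\kappa|x-m|/b$. So $|H'|\le\sqrt\kappa$. The positive function $L=(C+H^{2s-2})^{1/(2s-2)}$ is therefore also $\sqrt\kappa$-Lipschitz.

The sign of $\Psi''(x)$ is that of $\beta|x|-L(x)$, where $\beta=(\kappa\Gamma)^{1/(2s-2)}$. We have $\beta>\sqrt\kappa$, because $\kappa^{s-2}\le5^{s-2}<2^s\le\Gamma$. Hence $\Psi''$ has exactly two zeros. It is negative between them and positive outside.

If $\Psi$ had three minimizers, there would be a local maximum on each side of the middle one. This would force $\Psi''<0$ at the middle minimizer, which is impossible. So $P$ has at most two atoms, a contradiction. This proves (8).

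*Step 3: the value at $\alpha=5$.* Substitute $\lambda=e^{4t}/(2\cosh4t)$. The expression in (5) becomes
$$2^{5/2}\,\frac{\cosh6t\,\cosh^4t}{\cosh^{5/2}4t}.$$
With $r=\sinh^22t$, we have
$$\cosh^26t=(1+r)(1+4r)^2,\qquad\cosh^4t\le1+\tfrac r2,\qquad\cosh4t=1+2r .$$
The arithmetic–geometric mean inequality for five factors gives
$$(1+r)(1+4r)^2(1+\tfrac r2)^2\le(1+2r)^5 .$$
Therefore $\Gamma(5)=2^{5/2}$.

*Step 4: interpolation.* Consider the operator $(x_i)_i\mapsto(x_i-x_j)_{i,j}$ from $\ell_w^\alpha(\mathbb C^d)$ to $\ell_w^\alpha(\ell_w^2(\mathbb C^d))$. A pairwise-difference operator is also used in [4].

Its norm is at most $\sqrt2$ at $\alpha=2$, since $\mathbb E\,c(X)=2\sigma^2\le2\,\mathbb E|X|^2$. By (8) and Step 3, the same holds at $\alpha=5$. The Riesz–Thorin theorem for Hilbert-valued functions [19] states that a common norm bound at two exponents holds at every exponent between them. Hence
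$$\sum_iw_i\Big(\sum_jw_j|x_i-x_j|^2\Big)^{\alpha/2}\le2^{\alpha/2}\sum_iw_i|x_i|^\alpha\qquad(2\le\alpha\le5).$$
Placing the origin at the optimum completes the proof. ∎
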